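# A Kraft inequality for general split equality problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a deterministic method can reduce the individual constraint violations of a consistent split equality problem with countably many convex sets. Each projection and each product with the coupling operator counts as one call. Other computation is free, and no regularity or bound on the dimension is assumed. We prove that the $i$th violation can be kept below a constant multiple of $a_i/n$ after $n$ calls, for all $i$ and $n$, if and only if $\sum_i 1/a_i<\infty$. Necessity holds for all adaptive deterministic methods, even on affine problems. Sufficiency comes from an algorithm that makes at most one call per step, uses no operator norm, and converges strongly to the minimum norm solution. We also find, up to absolute constants, the cost of any finite list of relative tolerances not exceeding $1/2$, and the optimal weighted least squares residual.

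**Keywords:** general split equality problem; minimum norm solution; strong convergence; oracle complexity; Kraft inequality

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators, and let $C_i\subseteq H_1$ and $Q_i\subseteq H_2$ be nonempty closed convex sets. The general split equality problem (GSEP) asks for

$$x\in\bigcap_{i=1}^\infty C_i,\qquad y\in\bigcap_{i=1}^\infty Q_i,\qquad Ax=By. \tag{1.1}$$

With one pair of sets, this is Moudafi's split equality problem [2]. We write $w=(x,y)$, $S_i=C_i\times Q_i$ and $Gw=Ax-By$. We assume throughout that (1.1) is consistent, and denote its minimum norm solution by $w^*$.

Building on [3], Chen, Wang and Zhang [1] studied the strong convergence of

$$w_{n+1}=\alpha_nw_n+\beta_nf(w_n)+\sum_{i=1}^\infty\gamma_{n,i}P_{S_i}(I-\lambda_{n,i}G^*G)w_n, \tag{1.2}$$

where the choice $f=0$ selects $w^*$. One step of (1.2) uses infinitely many projections. An implementation has to divide a finite amount of work among infinitely many constraints. We ask how small the violations

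$$e_0(w)=\frac{\|Gw\|}{\|G\|},\qquad e_i(w)=\operatorname{dist}(w,S_i)\quad(i\ge1)$$

can then be made simultaneously. (We put $e_0=0$ if $G=0$.)

Convergent methods for countable families are well known [4, 5]. Rates for anchored iterations have been obtained under Hölder error bounds, for finite families in [6] and for countable families in [7]. Without regularity, Reich and Zalas [8] bound the violations after $k$ cycles of projections onto finitely many sets by $o(k^{-1/4})$, and by $o(k^{-1/2})$ for subspaces. Nesterov's accelerated minimax method [9, Section 2.3] reaches a common relative tolerance $\varepsilon$ for $m$ sets with $O(m/\varepsilon)$ projections. Woodworth and Srebro [10] found the complexity of minimizing a sum of equally smooth convex functions. Sliding methods [11, 12] save work by calling different components at different frequencies. To our knowledge, no matching bounds were known for arbitrarily many different tolerances, which is the situation that (1.1) creates.

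This paper answers the question for deterministic methods, up to absolute constants. For any positive weights with $\sum_{i\ge0}\gamma_i\le1$, we construct a method whose output after at most $n$ calls satisfies

$$e_i(w_n)\le\frac{5\|w^*\|}{\gamma_in}\quad(i\ge0,\ n\ge1),\qquad w_n\to w^*. \tag{1.3}$$

Our main result is a converse in infinite dimensions. If $\sum_i\gamma_i=\infty$, then no deterministic method achieves the bound in (1.3), even with a constant depending on the problem (Theorems 3.3 and 3.4). Thus summability of the weights, which (1.2) needs in order to form a convex combination, is forced on every such method. For example, violations of order $(i+1)\log^{1+\delta}(i+2)/n$ are attainable for $\delta>0$ but not for $\delta=0$.

The algorithm combines outer approximation in the manner of Haugazeau [13, 4] with averaging, and is related to accelerated level methods [14]. Its basic estimate is a predictive form of Blackwell's approachability argument [15, 16], and its schedule is Kraft's construction [17]. The lower bound uses the resisting oracle technique [18] and, as in [10], a chain whose links depend on the order of the calls. The main new ingredient is Proposition 3.2. It shows that one chain is hard at all levels of accuracy at once, whereas an orthogonal sum of separate examples for $k$ levels can lose a factor $\sqrt k$.

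## 2 Preliminaries

Let $H=H_1\times H_2$. The projection onto a nonempty closed convex set $K$ satisfies

$$\langle q-P_Kq,\ v-P_Kq\rangle\le0\qquad(v\in K). \tag{2.1}$$

In particular, if $z=P_K0$, then

$$\|v-z\|^2\le\|v\|^2-\|z\|^2\qquad(v\in K). \tag{2.2}$$

Each $e_i$ is convex, is $1$-Lipschitz and vanishes at $w^*$. The letters $c,c_0,c_1$ denote positive absolute constants, and $c$ may change from line to line. We use the convention $1/0=\infty$.

**Lemma 2.1** (cf. [17]) *Let $(h_i)$ be a finite or countable family of powers of two with $\sum_i1/h_i\le1$. There are integers $0\le o_i<h_i$ such that the classes $o_i+h_i\mathbb Z$ are pairwise disjoint.*

*Proof* Only finitely many $h_i$ lie below any bound, so we may treat them in nondecreasing order. The classes chosen before the $i$th are unions of classes modulo $h_i$, and their total density is less than one. Hence some class modulo $h_i$ is still free. □

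The next lemma is an estimate of John–Nirenberg type [19].

**Lemma 2.2** *Let $E\subset\mathbb Z$ be finite, let $\omega_t\ge1/2$ for $t\in E$, and put*

$$U=\sum_{t\in E}\omega_t^{-1}\mathbf 1_{(t-\omega_t,\,t+\omega_t)}.$$

*Then $\int_{\mathbb R}(\exp(U/12)-1)\,ds\le|E|$.*

*Proof* Expand $U^r$ as a sum over $(t_1,\dots,t_r)\in E^r$. At the cost of a factor $r!$, we may keep only the tuples with $\omega_{t_1}\ge\dots\ge\omega_{t_r}$. The integral of such a term is at most $2\prod_{l<r}\omega_{t_l}^{-1}$, and it vanishes unless $|t_{l+1}-t_l|<2\omega_{t_l}$ for all $l<r$. Given $t_l$, this leaves at most $4\omega_{t_l}+1\le6\omega_{t_l}$ choices of $t_{l+1}$. Summing successively over $t_r,\dots,t_1$ gives

$$\int_{\mathbb R} U^r\,ds\le r!\,6^r|E|.$$

Divide by $12^rr!$ and sum over $r\ge1$. □

## 3 Main results

A *call with index $i\ge1$* at $q\in H$ returns $P_{S_i}q$. A *call with index $0$* returns $G^*Gq$. A *method* is a deterministic rule that chooses each index, each query point and each output from the answers already received. It knows the spaces, but has no other access to the sets or operators. We place no restriction on its memory or computation, and its points need not lie in the span of earlier answers. When it produces a sequence $(w_n)$, at most $n$ calls may precede the output $w_n$.

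We begin with the algorithm. Fix $\gamma_i\ge0$ with $\sum_{i\ge0}\gamma_i\le1$. For each $i$ with $\gamma_i>0$, let $h_i$ be the power of two in $[1/\gamma_i,2/\gamma_i)$, and take $o_i$ from Lemma 2.1. Indices with $\gamma_i=0$ are never called.

Start from $Z_0=H$ and $z_0=w_0=0$. At step $t=0,1,\dots$, if $t\equiv o_i\pmod{h_i}$, make a call with index $i$ at

$$q_t=\frac{tw_t+h_iz_t}{t+h_i}, \tag{3.1}$$

and let $Z_{t+1}$ consist of the points $z\in Z_t$ satisfying

$$\begin{cases}\langle q_t-P_{S_i}q_t,\ z-P_{S_i}q_t\rangle\le0,& i\ge1,\\[2pt] \langle G^*Gq_t,\ z\rangle\le0,& i=0.\end{cases} \tag{3.2}$$

If $t$ lies in none of the classes, put $Z_{t+1}=Z_t$. In both cases set

$$z_{t+1}=P_{Z_{t+1}}0,\qquad w_{t+1}=\frac{tw_t+z_{t+1}}{t+1}. \tag{3.3}$$

Finding $z_{t+1}$ is a quadratic program with at most $t+1$ known linear inequalities, and requires no further calls.

**Theorem 3.1** *For every consistent GSEP, the sequence (3.1)–(3.3) satisfies $\|w_n\|\le\|w^*\|$ and*

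$$e_i(w_n)\le\min\Big\{1,\frac5{\gamma_in}\Big\}\|w^*\|\qquad(i\ge0,\ n\ge1). \tag{3.4}$$

*If all $\gamma_i$ are positive, then $w_n\to w^*$ strongly.*

*Proof* Put $R=\|w^*\|$. Every solution satisfies (3.2), so $w^*\in Z_t$ for all $t$. By (2.2),

$$\|z_t-z_s\|^2\le\|z_t\|^2-\|z_s\|^2\quad(s\le t),\qquad\|w^*-z_t\|^2\le R^2-\|z_t\|^2. \tag{3.5}$$

Since $w_n$ is the mean of $z_1,\dots,z_n$, we get $\|w_n\|\le R$ and $e_i(w_n)\le\|w_n-w^*\|\le R$.

Fix $i$ with $\gamma_i>0$, leaving aside the trivial case $i=0$, $G=0$. Put $(L,K)=(I,S_i)$ if $i\ge1$, and $(L,K)=(G/\|G\|,\{0\})$ if $i=0$. Then $e_i(w)=\operatorname{dist}(Lw,K)$. Write $h=h_i$ and $D_t=t\,e_i(w_t)$. By convexity and (3.5),

$$D_{t+1}\le D_t+e_i(z_{t+1})\le D_t+R. \tag{3.6}$$

Suppose that $i$ is called at step $s$. Let $t=s+h$, and set

$$p=P_KLq_s,\qquad r=t(Lq_s-p),\qquad u=\sum_{\tau=s+1}^t(z_\tau-z_s),\qquad \xi=t(Lw_t-p).$$

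By (3.1), $\xi=r+Lu$. By (3.2), $\langle r,Lz_\tau-p\rangle\le0$ for all $\tau>s$. Together with (2.1), this gives

$$\langle r,\xi\rangle\le s\langle r,Lw_s-p\rangle\le s\langle r,Lw_s-P_KLw_s\rangle\le\|r\|D_s.$$

Using $2\|r\|D_s-\|r\|^2\le D_s^2$ and (3.5), we obtain

$$D_t^2\le\|\xi\|^2=\|Lu\|^2+2\langle r,\xi\rangle-\|r\|^2\le D_s^2+h^2\big(\|z_t\|^2-\|z_s\|^2\big).$$

At the first call, $D_{o_i}\le hR$ by (3.6). Telescoping shows that $D_s\le\sqrt2\,hR$ at every step $s$ at which $i$ is called. Applying (3.6) once more gives, for every $n$,

$$D_n\le(1+\sqrt2)hR\le5R/\gamma_i.$$

This proves (3.4).

By (3.5), $(z_t)$ is a Cauchy sequence. Its means $w_n$ have the same limit, whose norm is at most $R$. If all $\gamma_i>0$, this limit solves (1.1) by (3.4), and so it equals $w^*$. □

We turn to the lower bound. For $E\subseteq\{1,\dots,3N-1\}$, the *blocks of $E$* are the intervals obtained by cutting $\{1,\dots,3N\}$ after each element of $E$. Let $M(E)$ be the subspace of Euclidean $\mathbb R^{3N}$ formed by the vectors that are constant on every block.

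**Proposition 3.2** *Let $k\ge2$, let $E_1,\dots,E_k\subseteq\{1,\dots,3N-1\}$ be pairwise disjoint, and suppose that*

$$p_1=p_2\ge p_3\ge\dots\ge p_k\ge\frac1N,\qquad\sum_{l=1}^kp_l=1.$$

*Then every $\varphi\in\mathbb R^{3N}$ satisfies*

$$\Big|\frac1N\sum_{s\le N}\varphi_s-\frac1N\sum_{s>2N}\varphi_s\Big|\le c_0\sqrt N\sum_{l=1}^kp_l^2\operatorname{dist}\big(\varphi,M(E_l)\big). \tag{3.7}$$

*Proof* Let $F(s)=\min\{s/N,\,1,\,3-s/N\}$ on $[0,3N]$. We shall construct functions $g_l$ on $\{0,\dots,3N\}$ such that

$$\sum_lg_l=F,\qquad g_l=0\ \text{ on }E_l\cup\{0,3N\},\qquad\sum_{s=1}^{3N}|g_l(s)-g_l(s-1)|^2\le cNp_l^4. \tag{3.8}$$

This suffices. Indeed, put $r_l(s)=g_l(s)-g_l(s-1)$. For $\psi\in M(E_l)$, summation by parts gives

$$\langle r_l,\psi\rangle=\sum_{s=1}^{3N-1}g_l(s)(\psi_s-\psi_{s+1})=0.$$

Hence $|\langle r_l,\varphi\rangle|\le\|r_l\|\operatorname{dist}(\varphi,M(E_l))$, while the left side of (3.7) equals $|\sum_l\langle r_l,\varphi\rangle|$.

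*Step 1: cutoff functions.* Put $\pi_l=p_1+\dots+p_l$ and $\lambda_l=\log(\pi_l/\pi_{l-1})$ for $l\ge2$. The $\lambda_l$ are nonincreasing, and $p_l/\pi_l\le\lambda_l\le p_l/\pi_{l-1}$. Therefore

$$\frac1N\le\lambda_l\le\frac1{l-1},\qquad\lambda_l\pi_l\le2p_l. \tag{3.9}$$

For $l\ge3$ and real $s$, define

$$\chi_l(s)=\min\{1,\,72\lambda_l\operatorname{dist}(s,E_l)\},\qquad V=\sum_{l\ge3}\lambda_l\mathbf 1_{\{\chi_l<1\}},$$

with $\chi_l=1$ if $E_l$ is empty. Then $\chi_l$ is Lipschitz and vanishes on $E_l$. Moreover, $|\chi_l'|\le72\lambda_l\mathbf 1_{\{\chi_l<1\}}$ almost everywhere.

Give each $t\in E_l$, $l\ge3$, the radius $\omega_t=1/(72\lambda_l)$. This is unambiguous because the $E_l$ are disjoint. The intervals $(t-\omega_t,t+\omega_t)$ with $\omega_t<1/2$ are disjoint, so together they contribute at most $1/2$ to $V$. Form $U$ as in Lemma 2.2 from the remaining intervals. Then $V\le1/2+U/72$, and the lemma yields

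$$\int_0^{3N}\exp(6V)\,ds\le cN. \tag{3.10}$$

*Step 2: a partition of unity.* For $2\le l\le k$, let

$$\rho_l=\exp\Big(-2\sum_{j>l}\lambda_j\chi_j\Big),$$

so that $\rho_k=1$. We have $\sum_{j>l}\lambda_j=-\log\pi_l$ and $\sum_{j>l}\lambda_j(1-\chi_j)\le V$. Using also $\lambda_j\le\lambda_l$ for $j>l$, we find

$$\rho_l\le\pi_l^2\exp(2V),\qquad|\rho_l'|\le144\lambda_lV\rho_l\quad\text{a.e.} \tag{3.11}$$

For $l\ge3$, set

$$g_l=F(\rho_l-\rho_{l-1})=F\rho_l\big(1-\exp(-2\lambda_l\chi_l)\big).$$

At integer points, set

$$g_1=F\rho_2(1-\mathbf 1_{E_1}),\qquad g_2=F\rho_2\mathbf 1_{E_1}.$$

The first two requirements in (3.8) hold. For $g_2$, this uses $E_1\cap E_2=\emptyset$.

*Step 3: the increments.* Let $l\ge3$. We have $0\le F\le1$, $|F'|\le1/N\le\lambda_l$ and $0\le1-\exp(-2\lambda_l\chi_l)\le2\lambda_l$. The product rule, (3.9) and (3.11) give

$$|g_l'|\le c\lambda_l^2(1+V)\rho_l\le cp_l^2\exp(3V)\quad\text{a.e.}$$

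Hence $\|r_l\|^2\le\int_0^{3N}|g_l'|^2\,ds\le cNp_l^4$ by (3.10).

For $l=1,2$, use $\rho_2(s)^2\le2\int_{s-1}^s(\rho_2^2+|\rho_2'|^2)$. Since $\pi_2=2p_1=2p_2$, (3.10) and (3.11) give

$$\|r_l\|^2\le4\sum_{s=1}^{3N}\rho_2(s)^2\le cp_l^4\int_0^{3N}\exp(6V)\,ds\le cNp_l^4.$$

This establishes (3.8). □

**Theorem 3.3** (Kraft inequality) *Let $H_1=H_2=H_3=\ell^2$ and $n\ge1$. For every method making at most $n$ calls, there is a consistent GSEP with affine sets and $\|w^*\|=\|G\|=1$ on which the violations $e_i=e_i(w)$ of the output $w$ have the following properties.*

(i) *If the index $i\ge1$ has not been called, then $e_i>1/2$.*

(ii) *If $J=\{i\ge1:e_i\le1/2\}$ is nonempty and $j$ minimizes $e_i$ over $J$, then*

$$\frac1{e_0}+\sum_{i\in J\setminus\{j\}}\frac1{e_i}\le c_1n. \tag{3.12}$$

One set has to be omitted in (3.12), because a method may finish by projecting onto it.

*Proof* Put $N=2n$ and $\alpha=(3N)^{-1/2}$. We use the labels $0,0',1,2,\dots$.

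*Step 1: the form of the problem.* We shall choose orthonormal vectors $v_1,\dots,v_{3N}\in H_1$ and pairwise disjoint sets $E_i\subseteq\{N+1,\dots,2N\}$, one for each label. Write $\varphi(x)=(\langle x,v_s\rangle)_{s\le3N}$, and define

$$C_i=\{x:\varphi(x)\in M(E_i),\ \varphi_1(x)=\alpha\}\quad(i\ge1),$$

$$C_i=\{x:\varphi(x)\in M(E_i)\}\quad(i=0,0').$$

The projection onto $C_i$ replaces the coordinates $\varphi_s(x)$ by their block averages, except that for $i\ge1$ it puts $\alpha$ on the first block. It leaves the component orthogonal to all $v_s$ unchanged.

Identify $H_3$ with $H_1\times H_1$, and take

$$Q_i=H_2,\qquad B=0,\qquad Ax=2^{-1/2}\big(x-P_{C_0}x,\ x-P_{C_{0'}}x\big).$$

Then $A^*A=I-\frac12(P_{C_0}+P_{C_{0'}})$. This operator has norm at most one and fixes $v_1-v_2$, so $\|G\|=1$. Since the $E_i$ are disjoint, $(x,y)$ is a solution exactly when all coordinates of $\varphi(x)$ equal $\alpha$. Thus $w^*=(\alpha\sum_sv_s,0)$ has norm one.

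*Step 2: answering the calls.* A call with index $i\ge1$ is answered by one projection onto $C_i$. A call with index $0$ is answered by one projection onto each of $C_0$ and $C_{0'}$. So there are at most $N$ projection requests.

Choose $v_1,\dots,v_N$ in advance, and start with all $E_i$ empty. Suppose that the $t$th request has label $i$ and point $x_t$. Choose a unit vector $v_{N+t}$ orthogonal to the earlier $v_s$ and to $x_1,\dots,x_t$, and add $N+t$ to $E_i$. The blocks of $E_i$ inside $\{1,\dots,N+t\}$ are now final. Answer by applying the rule of Step 1 to these blocks, leaving the rest of $x_t$ unchanged.

When the method outputs $w=(x,y)$, choose the remaining orthonormal vectors orthogonal to $x$ and to all the $x_t$. Then $\varphi_s(x_t)=0$ for $s>N+t$, so every answer was the true projection in the completed problem. Being deterministic, the method outputs $w$ on this problem. Moreover, $\varphi=\varphi(x)$ vanishes at all $s>2N$.

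*Step 3: the violations.* If $i\ge1$ was not called, then $E_i=\emptyset$ and $e_i\ge\alpha\sqrt N=3^{-1/2}$. This proves (i) and shows that $|J|\le n$.

Let $j$ be as in (ii). The first block of $E_j$ contains $\{1,\dots,N\}$, so $\sum_{s\le N}(\varphi_s-\alpha)^2\le1/4$. Consequently

$$\frac1N\sum_{s\le N}\varphi_s\ge\frac{3^{-1/2}-1/2}{\sqrt N}\ge\frac1{13\sqrt N}.$$

Attach the number $\sqrt2\,e_0$ to each of the labels $0,0'$, and the number $e_i$ to each $i\in J$. Each number is an upper bound for the corresponding $\operatorname{dist}(\varphi,M(E_i))$. List them as $d_1\le\dots\le d_m$, where $m\le n+2$, with the first belonging to $0$ or $j$. Then increase $d_1$ to $d_2$. For $2\le k\le m$ and any weights allowed in Proposition 3.2, we have

$$\frac1{13}\le c_0N\sum_{l=1}^kp_l^2d_l. \tag{3.13}$$

Taking $k=2$ shows that $d_2>0$. Put $\sigma_k=\sum_{l\le k}1/d_l$, and let $k\le m$ be the largest index with $d_k\sigma_k\le N$. Since $d_2\sigma_2=2$, we have $k\ge2$. The weights $p_l=1/(d_l\sigma_k)$ are allowed, and (3.13) gives $\sigma_k\le13c_0N$.

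If $k<m$, maximality gives $d_{k+1}\sigma_k+1>N$. Each of the remaining reciprocals $1/d_l$ is then at most $\sigma_k/(N-1)\le\sigma_k/n$, and there are at most $n$ of them. In either case, $\sigma_m\le2\sigma_k\le52c_0n$. The left side of (3.12) is at most $\sqrt2\,\sigma_m$, which proves (ii). □

We can now characterize the attainable rates.

**Theorem 3.4** *For positive numbers $(a_i)_{i\ge0}$, the following are equivalent.*

(a) $\sum_i1/a_i<\infty$.

(b) *There are a method and a constant $K$ such that, on every consistent GSEP, $w_n\to w^*$ strongly and*

$$e_i(w_n)\le\frac{Ka_i\|w^*\|}{n}\qquad(i\ge0,\ n\ge1).$$

(c) *There is a method such that $\sup_{i,n}n\,e_i(w_n)/a_i<\infty$ on each consistent GSEP with affine sets and $H_1=H_2=H_3=\ell^2$.*

*Proof* If (a) holds, Theorem 3.1 with $\gamma_i$ proportional to $1/a_i$ gives (b) with $K=5\sum_i1/a_i$. Clearly (b) implies (c).

Suppose that (a) fails, and fix any method. Let $T_m$ be the sum of $1/a_1,\dots,1/a_m$ with one largest term removed. Then $(T_m)$ is unbounded. Otherwise at most one term could exceed $\sup_mT_m$, so the terms would be bounded and the series would converge. For $l\ge1$, choose $m_l$ and increasing integers $n_l$ with

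$$T_{m_l}\ge4^l,\qquad n_l\ge4^l\max_{i\le m_l}a_i.$$

Write $H_1$ as an orthogonal sum of countably many copies of $\ell^2$. In the $l$th copy, run the construction of Theorem 3.3 with budget $n_l$ and with $\alpha$ replaced by $2^{-l}\alpha$. Apply it to the $l$th components of the query points. Complete it when the method outputs $w_{n_l}$, and answer later requests in that copy by the true projections. All these constructions can run together, because Step 2 does not depend on how the requests are generated.

The $l$th component of a projection answer has norm at most $2^{-l}$ plus the norm of the corresponding query component. Hence the answers belong to $H_1$. The products of the resulting sets, with the direct sum of the operators, define one affine GSEP that agrees with all the answers. It is consistent because $\sum_l4^{-l}<\infty$.

Suppose that $e_i(w_n)\le Ka_i/n$ for all $i,n$ on this problem. Rescale the $l$th component by $2^l$. Its violations at time $n_l$ are at most $2^lKa_i/n_l$. If $2^l\ge2K$, these bounds are at most $1/2$ for $1\le i\le m_l$. Then (3.12) yields

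$$\frac{n_l\,4^l}{2^lK}\le\frac{n_lT_{m_l}}{2^lK}\le c_1n_l.$$

This is false for large $l$. Hence (c) fails. □

The same two theorems show that the costs of different constraints add up, with the strictest set constraint coming at no extra order of cost.

**Corollary 3.5** *Let $m\ge1$, $0<\varepsilon_0\le1/2$ and $0<\varepsilon_1\le\dots\le\varepsilon_m\le1/2$, and put*

$$\Sigma=\frac1{\varepsilon_0}+\sum_{i=2}^m\frac1{\varepsilon_i}.$$

*Let $n(\varepsilon)$ be the least $n\ge1$ for which some method with at most $n$ calls guarantees $e_i(w)\le\varepsilon_i\|w^*\|$, $0\le i\le m$, on every consistent GSEP. Then*

$$\Sigma/c_1\le n(\varepsilon)\le21\,\Sigma.$$

*Proof* The lower bound follows from (3.12), since $1/\varepsilon_1$ is the largest of $1/\varepsilon_1,\dots,1/\varepsilon_m$.

For the upper bound, put $\tau_i=\varepsilon_i/2$ for $i\ne1$ and $\tau_1=\min_{i\ne1}\tau_i$. Then $T=\sum_{i=0}^m1/\tau_i\le4\Sigma$. Apply Theorem 3.1 with $\gamma_i=1/(\tau_iT)$ for $i\le m$ and $\gamma_i=0$ otherwise. After $\lceil5T\rceil$ steps, $e_i\le\tau_i\|w^*\|$ for $i\le m$. A final projection onto $S_1$ makes $e_1=0$ and increases each other violation by at most $\tau_1\|w^*\|$. The number of calls is at most $20\Sigma+2\le21\Sigma$. □

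Finally, we consider the weighted least squares residual associated with simultaneous schemes such as (1.2).

**Corollary 3.6** *Let $\mu_0=1$, and let $\mu_1\ge\mu_2\ge\dots\ge0$ satisfy $\sum_{i\ge1}\mu_i=1$. For $n\ge1$, define*

$$\mathcal E_n=\inf\ \sup\ \sum_{i\ge0}\mu_ie_i(w)^2,$$

*where the infimum is over methods with at most $n$ calls, the supremum is over consistent GSEPs with $\|w^*\|\le1$, and $w$ is the output. Then, up to absolute constant factors,*

$$\mathcal E_n\asymp\frac1{n^2}\Big(\sum_{i=0}^n\mu_i^{1/3}\Big)^3+\sum_{i>n}\mu_i.$$

*In particular, $\mathcal E_n=O(n^{-2})$ if and only if $\sum_i\mu_i^{1/3}<\infty$.*

*Proof* Put $\Lambda=\sum_{i=0}^n\mu_i^{1/3}$. Use Theorem 3.1 with $\gamma_i=\mu_i^{1/3}/\Lambda$ for $i\le n$ and $\gamma_i=0$ otherwise. This gives

$$\mathcal E_n\le25\Lambda^3/n^2+\sum_{i>n}\mu_i.$$

Conversely, let $\Phi$ be the residual of a given method on the problem of Theorem 3.3. At most $n$ sets are called, so (i) gives $\Phi\ge\frac14\sum_{i>n}\mu_i$. It remains to show that $\Phi\ge c\Lambda^3/n^2$.

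If $J$ is empty, then $\Phi\ge1/4$, while Hölder's inequality gives $\Lambda^3\le2(n+1)^2\le8n^2$.

Otherwise let $\mathcal I=\{0,\dots,n\}\setminus\{j\}$. By (3.12), $\sum_{i\in\mathcal I}1/e_i\le(c_1+2)n$. Since $\mu_j\le\mu_0$, Hölder's inequality gives

$$\Big(\frac\Lambda2\Big)^3\le\Big(\sum_{i\in\mathcal I}\mu_i^{1/3}\Big)^3\le\Big(\sum_{i\in\mathcal I}\mu_ie_i^2\Big)\Big(\sum_{i\in\mathcal I}\frac1{e_i}\Big)^2\le(c_1+2)^2n^2\,\Phi.$$

For the last assertion, note that monotonicity and $\sum_i\mu_i^{1/3}<\infty$ imply $\mu_i=O(i^{-3})$, so the tail sum is $O(n^{-2})$. □

For instance, weights $\mu_i$ proportional to $i^{-3}$ have the optimal residual $\mathcal E_n\asymp(\log n)^3/n^2$ for $n\ge2$.

**Remark 3.7** The lower bounds remain valid if separate products with $G$ and $G^*$ are allowed as calls, since each is answered by two projection requests in the proof of Theorem 3.3. They do not cover randomized methods or a fixed finite dimension. All the rates concern constraint violations; for $\|w_n-w^*\|$ we assert convergence only.

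## References

1. Chen, R, Wang, J, Zhang, H: General split equality problems in Hilbert spaces. Fixed Point Theory Appl. **2014**, 35 (2014)
2. Moudafi, A: A relaxed alternating CQ-algorithm for convex feasibility problems. Nonlinear Anal. **79**, 117-121 (2013)
3. Eslamian, M, Latif, A: General split feasibility problems in Hilbert spaces. Abstr. Appl. Anal. **2013**, Article ID 805104 (2013)
4. Combettes, PL: Strong convergence of block-iterative outer approximation methods for convex optimization. SIAM J. Control Optim. **38**, 538-565 (2000)
5. Kong, TY, Pajoohesh, H, Herman, GT: String-averaging algorithms for convex feasibility with infinitely many sets. arXiv:1807.00234
6. Barros, P, Guigues, V, Behling, R, Santos, L-R: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451
7. Sulaver, E: Strong viscosity convergence and weight-dependent rates for countable W-mapping systems. arXiv:2612.42517
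8. Reich, S, Zalas, R: Polynomial estimates for the method of cyclic projections in Hilbert spaces. arXiv:2205.13843
9. Nesterov, Y: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
10. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. **29** (2016)
11. Lan, G, Ouyang, Y: Accelerated gradient sliding for structured convex optimization. Comput. Optim. Appl. **82**, 361-394 (2022)
12. Zhang, J, Jaillet, P: Multi-timescale gradient sliding for distributed optimization. Preprint (2025)
13. Haugazeau, Y: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
14. Lan, G: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. **149**, 1-45 (2015)
15. Blackwell, D: An analog of the minimax theorem for vector payoffs. Pac. J. Math. **6**, 1-8 (1956)
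16. Farina, G, Kroer, C, Sandholm, T: Faster game solving via predictive Blackwell approachability: connecting regret matching and mirror descent. Proc. AAAI Conf. Artif. Intell. **35** (2021)
17. Kraft, LG: A device for quantizing, grouping, and coding amplitude-modulated pulses. MS thesis, MIT (1949)
18. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
19. John, F, Nirenberg, L: On functions of bounded mean oscillation. Commun. Pure Appl. Math. **14**, 415-426 (1961)
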